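# Confidence at Every Level via the Bayesian Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether refitting an estimator to randomly reweighted data yields confidence bounds that remain correct far into the tail. This was recently established for the mean of a bounded variable, but the argument does not reach nonconvex quantities such as U-statistics, regularized risks and policy values. We prove that, for every functional with a bounded and Lipschitz influence function, the Bayesian bootstrap with one exponential perturbation of order $1/n$ is valid at every sample size and every miss probability $\alpha\le 1/2$. We also prove that, for nondegenerate functionals, the actual miss probability has relative error $O(\sqrt{\log(1/\alpha)/n})$, with or without the perturbation. Neither result depends on dimension, and both fail for Efron's percentile bootstrap.

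## 1. Introduction

A common way to assess uncertainty in a learned quantity is to reweight the data at random, refit, and examine the spread of the results. The method requires nothing beyond the fitting procedure itself. It applies equally to the accuracy of a ranking, the risk of a classifier and the value of a control policy.

Its justification, however, is largely asymptotic, and it is weakest where reliability matters most. Certifying a policy before deployment calls for a very small miss probability, as does screening many candidates at once. A guarantee with additive error $1/\sqrt n$ says little about such events. Concentration inequalities do address them, but give bounds that stay wider than necessary however much data is gathered.

For the mean of a bounded variable, this tension has been resolved. If the weights are uniform on the simplex and the sample is padded with one largest possible observation, the resulting quantiles are valid confidence bounds at every level. A supporting hyperplane carries this over to upper bounds on convex functions of means. Most quantities of interest in machine learning are not convex in the data distribution, which leaves open whether the phenomenon depends on convexity at all.

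In this paper, we show that smoothness suffices. A single randomized estimate, which does not depend on the confidence level, is valid at all levels for any smooth functional. It is also nearly exact, even for miss probabilities as small as $e^{-o(n)}$. Section 4 uses a coin to explain why the choice of randomization matters, Section 5 gives the algorithm, and Section 6 establishes the guarantees.

The analysis rests on one observation. A bound at a high level is close to failing when the data have strayed far from the truth and the random weights just manage to undo this. On that event the reweighted data are again close to the truth. The functional can therefore be linearized there, however extreme the level.

## 2. Literature review

The bootstrap is due to Efron (1979) and the Bayesian bootstrap to Rubin (1981). Lo (1987) established first-order asymptotics for the latter. Gaffke (2005) conjectured that a padded Bayesian bootstrap is valid for means at every sample size; see also Learned-Miller and Thomas (2019). The closest work to ours is that of Vlassis and Thomas (2026), who proved the conjecture, and Ming et al. (2026), who study the efficiency of the resulting interval. Those results have sharp constants, which ours do not. Our proof does not use them.

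For nonlinear statistics, finite-sample bounds usually come from concentration inequalities (Hoeffding, 1963; Peel et al., 2010), which lose a constant factor in width. Berry–Esseen bounds (Chen and Shao, 2007) are uninformative once $\alpha$ falls below $1/\sqrt n$. Moderate deviation theorems control the relative error of the normal approximation for $\log(1/\alpha)=o(n^{1/3})$ (Shao and Zhou, 2016). Fan, Hall and Yao (2007) ask how far into the tail bootstrap calibration can be used, and reach $o(n^{1/2})$ for studentized means. The results we know of for Efron's bootstrap stop at or before $o(n^{2/3})$ (Hall, 1990). We reach $o(n)$ for general smooth functionals, though unlike several of these papers we require bounded influence.

In reinforcement learning, bootstrap intervals for policy values have been justified asymptotically (Kostrikov and Nachum, 2020). Tiapkin et al. (2022) obtain frequentist optimism from Dirichlet samples by inflating their variance and taking a union bound over states. Osband et al. (2019) pair a bootstrap with an independent random prior term to keep samples optimistic, a device that our algorithm also uses.

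Our analysis borrows several tools. Exponential tilting goes back to Cramér (1938). The product form of the likelihood ratio is familiar from empirical likelihood (Owen, 1988) and from tail bounds for Dirichlet sums (Riou and Honda, 2020). Lemma 3 is a second-order concentration bound of the kind studied by Götze and Sambale (2020). Lemma 4 plays the role of the randomized concentration inequality of Chen and Shao (2007).

## 3. Confidence bound problem

We observe independent draws $X_1,\dots,X_n$ from an unknown distribution $P$ on a measurable space $\mathcal X$, and wish to bound a real number $\theta(P)$ from above. The functional $\theta$ is known and is defined on all distributions. We write $Gf=\int f\,dG$, $\operatorname{osc}f=\sup f-\inf f$, and $d(G,G')=\sup_A|G(A)-G'(A)|$. All functions of random measures that appear below are assumed measurable.

**Definition 1 (Smooth functional).** The functional $\theta$ is *$\beta$-smooth* if there are measurable functions $\varphi_G:\mathcal X\to\mathbb R$ such that, for all distributions $G,G'$ and $G_t=G+t(G'-G)$ with $t\in[0,1]$,
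$$
\frac{d}{dt}\theta(G_t)=(G'-G)\varphi_{G_t},\qquad \operatorname{osc}\varphi_G\le\beta,\qquad \operatorname{osc}(\varphi_G-\varphi_{G'})\le\beta\,d(G,G').
$$

We center each *influence function* so that $G\varphi_G=0$, and set $v^2=P\varphi_P^2$.

**Example 1 (Kernel functionals).** Let $\theta(G)=G^{\otimes m}k$ with $k:\mathcal X^m\to[0,1]$. This covers pairwise ranking error and the expected test error of any algorithm trained on $m-1$ points. Up to a constant, $\varphi_G(x)$ is the sum over $j$ of the mean of $k$ with its $j$th argument fixed at $x$. Each summand changes by at most $(m-1)d(G,G')$ when $G$ is replaced by $G'$. Hence $\theta$ is $2m^2$-smooth.

**Example 2 (Policy values).** Let each observation list a reward in $[0,1]$ and a next state for every state-action pair of a finite Markov decision process. The expected reward of a policy in period $t\ge0$ is a kernel functional of degree $t+1$. Its $\gamma$-discounted value, multiplied by $1-\gamma$, is therefore smooth with
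$$
\beta=2(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)^2\le \frac{4}{(1-\gamma)^2},
$$
whatever the numbers of states and actions.

**Example 3 (Regularized risk).** Let $\theta(G)=\min_w\{Gf(w,\cdot)+\omega\|w\|^2/2\}$ over a closed convex subset of a Hilbert space, where $f\in[0,1]$ is convex and 1-Lipschitz in $w$. The stability argument of Bousquet and Elisseeff (2002) shows that the minimizers satisfy
$$
\omega\|w_G-w_{G'}\|^2\le (G-G')\big(f(w_{G'},\cdot)-f(w_G,\cdot)\big)\le2\,d(G,G')\,\|w_G-w_{G'}\|.
$$
By the envelope theorem, $\varphi_G=f(w_G,\cdot)$ up to a constant, so $\beta=\max\{1,4/\omega\}$ suffices.

A *randomized estimate* $\tilde\theta$ is a function of the data and of independent randomness. Let $\Pi$ denote probability and expectation conditioned on the data, and let
$$
K=\Pi\big(\tilde\theta\ge\theta(P)\big)
$$
be the probability that the estimate is optimistic.

**Definition 2 (Validity).** The estimate is *valid* at $P$ if $\mathbb P(K\le\alpha)\le\alpha$ for all $\alpha\in(0,1/2]$.

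Let $U_\alpha=\inf\{u:\Pi(\tilde\theta\le u)\ge1-\alpha\}$. Since $\theta(P)>U_\alpha$ implies $K\le\alpha$, validity makes every such quantile an upper confidence bound. Lower bounds come from considering $-\theta$.

## 4. Calibration in the tail

A simple example shows that validity constrains the form of randomization.

**Example 4 (A coin).** Let $P$ be Bernoulli with mean $\theta(P)=p$. Consider a reweighted sample mean plus a perturbation $\zeta$ that is independent of the data.

*The perturbation needs an exponential tail of scale $1/n$.* With probability $(1-p)^n$ all observations are zero, and then $K=\mathbb P(\zeta\ge p)$. Validity for all $p$ therefore requires $\mathbb P(\zeta\ge p)\ge\min\{1/2,(1-p)^n\}$ for all $p$.

*Such a perturbation does not repair Efron's bootstrap.* Take $\zeta=\kappa(1+\xi)/n$, with $\xi$ standard exponential and $\kappa\ge0$ arbitrary, and resample with replacement. Let $p=1/4$. Choose $q<p$ close enough to $p$ that $\tau=\log\frac{p(1-q)}{q(1-p)}$ satisfies $\kappa\tau\le1/2$. Write $\mathrm{kl}$ for the Bernoulli relative entropy. Whenever the sample mean is at most $q$, Chernoff's bound gives
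$$
K\le \frac{e^{\kappa\tau}}{1-\kappa\tau}\,e^{-n\,\mathrm{kl}(p\|q)}\le\alpha_n:=4e^{-n\,\mathrm{kl}(p\|q)}.
$$
The sample mean is at most $q$ with probability $e^{-n\,\mathrm{kl}(q\|p)+o(n)}$. Moreover,
$$
\mathrm{kl}(p\|q)-\mathrm{kl}(q\|p)=\int_q^p\frac{p+q-2u}{u(1-u)}\,du>0,
$$
because $u(1-u)$ increases on $[q,p]$. Hence $\mathbb P(K\le\alpha_n)/\alpha_n$ grows exponentially in $n$.

The failure arises because undoing a deviation by resampling is less likely than the deviation was in the first place. With exponential weights, the two costs will turn out to agree.

## 5. Algorithm

**Algorithm 1** (`sample_estimate`)

*Input:* data $X_1,\dots,X_n$, functional $\theta$, smoothness $\beta>0$, constant $\kappa\ge0$.

1. Draw independent standard exponentials $W_1,\dots,W_n,\xi$.
2. Set $\tilde P=\sum_iW_i\delta_{X_i}\big/\sum_iW_i$.
3. Return $\tilde\theta=\theta(\tilde P)+\kappa\beta(1+\xi)/n$.

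With $\kappa=0$ this is the Bayesian bootstrap. Each call fits the estimator once to weighted data. In Example 2 this means evaluating the policy in a reweighted empirical model. No estimate of the variance or the influence function is needed.

## 6. Coverage bounds

### 6.1 Main results

**Theorem 1 (Validity at every level).** *There is a universal constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$, every $\beta$-smooth $\theta$, every $P$ and every $n\ge1$, Algorithm 1 satisfies*
$$
\mathbb P(K\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1/2].
$$
*The same holds for any $\theta$ that lies above a $\beta$-smooth functional and agrees with it at $P$.*

The last sentence covers maxima of smooth functionals, such as the optimal value of a Markov decision process. There is no cost for the number of policies.

The next result shows that little coverage is wasted. Write $\ell=\log(1/\alpha)$.

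**Theorem 2 (Relative error).** *For every $\kappa\ge0$ there are constants $c_\kappa,C_\kappa>0$, depending only on $\kappa$, with the following property. If $\theta$ is $\beta$-smooth, $v>0$, $\alpha\le1/2$ and $(\beta/v)\sqrt{\ell/n}\le c_\kappa$, then*
$$
\left|\frac{\mathbb P(K\le\alpha)}{\alpha}-1\right|\le C_\kappa\frac{\beta}{v}\sqrt{\frac{\ell}{n}}.
$$

In particular, for bounded $\beta/v$, the unmodified Bayesian bootstrap has vanishing relative error whenever $\ell=o(n)$. This cannot extend to $\ell=n$, since for a fair coin $K=0$ with probability at least $2^{-n}$.

**Corollary 1 (Ensembles and width).** *Let $\theta$ be $\beta$-smooth and $\kappa=\kappa_0$.*

1. *The maximum of $M$ independent runs of Algorithm 1 on the same data falls below $\theta(P)$ with probability at most $1/(M+1)+2^{-M}$.*
2. *For $\alpha\le1/2$ and a universal $C$, $\ \mathbb E[U_\alpha-\theta(P)]\le C\big(v\sqrt{\ell/n}+\beta\ell/n\big)$.*
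3. *For fixed $\alpha$ and $P$ with $v>0$, $\ \sqrt n\,(U_\alpha-\theta(P))$ converges in law to $N(v\,\Phi^{-1}(1-\alpha),v^2)$, where $\Phi$ is the standard normal distribution function.*

The bound thus has the Bernstein order at every sample size and the width of the normal-theory bound in the limit.

### 6.2 A joint change of measure

We rescale $\theta$ so that $\beta=n$. The perturbation is then $\kappa(1+\xi)$. Define
$$
Y_i=\frac{\varphi_P(X_i)}{n},\qquad L=\sum_iW_iY_i,\qquad T=\theta(\tilde P)-\theta(P),\qquad R=T-L.
$$
The $Y_i$ are centered and lie in $[-1,1]$. Let $\sigma^2=n\mathbb EY_1^2\le n$. In the original units, $\sigma=v\sqrt n/\beta$.

For $\lambda\in[0,1/4]$, let $\mathbb Q$ be the law under which the pairs $(X_i,W_i)$ are independent and

- $X_i$ has density $1-\lambda Y_i$ with respect to $P$;
- given $X_i$, the weight $W_i$ is exponential with rate $1-\lambda Y_i$.

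The variable $\xi$ keeps its law and remains independent. Write $\Pi_\lambda$ for $\mathbb Q$ conditioned on the data. Let $h(y)=-\lambda^{-1}\log(1-\lambda y)$, with $h(y)=y$ when $\lambda=0$, and set
$$
S=\sum_i\big(h(Y_i)-\mathbb E_{\mathbb Q}h(Y_i)\big),\qquad I=n\,\mathbb E_{\mathbb Q}\log(1-\lambda Y_1),\qquad D=L-S.
$$

**Lemma 1 (Joint change of measure).** *For bounded $f$, any event $A$ determined by the data, and any event $B$,*
$$
\mathbb E_{\mathbb Q}[W_if(X_i)]=Pf,\qquad \mathbb P(A)=e^{-I}\,\mathbb E_{\mathbb Q}[e^{\lambda S};A],\qquad \Pi(B)=e^{-I}\,\Pi_\lambda[e^{-\lambda D};B].
$$

*Proof.* The first identity holds because $\Pi_\lambda W_i=1/(1-\lambda Y_i)$. The likelihood ratio of $\mathbb P$ to $\mathbb Q$ for the data is $\prod_i(1-\lambda Y_i)^{-1}=e^{\lambda S-I}$. Given the data, the ratio for the weights is $e^{-\lambda L}\prod_i(1-\lambda Y_i)^{-1}=e^{-\lambda D-I}$. ∎

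The first identity says that the tilted data, once reweighted, are centered at the truth. The other two say that the sampling tail and the bootstrap tail share the same factor $e^{-I}$.

In what follows, $c$ and $C$ denote positive universal constants that may change from line to line. Except in Lemma 3 and where noted, we assume
$$
0\le\lambda\le\lambda_0,\qquad \sigma\ge1/\lambda_0. \tag{1}
$$
Here $\lambda_0$ is a small universal constant, fixed after all the others.

We use the Berry–Esseen theorem in the following form. Suppose independent centered variables satisfy $\mathbb E|Z_i|^3\le b\,\mathbb EZ_i^2$ and have total variance $s^2$. Then their sum is within Kolmogorov distance $b/s$ of $N(0,s^2)$.

Since $h(y)=y+O(\lambda y^2)$, the terms of $S$ are bounded and $\operatorname{Var}_{\mathbb Q}S=\sigma^2(1+O(\lambda))$. So, for a sum $S'$ of any $m$ of these terms and any interval $J$ of length $r\ge1$,
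$$
\mathbb Q(S'\in J)\le Cr/\sigma_m,\qquad\text{where }\sigma_m^2=m\sigma^2/n. \tag{2}
$$

Let $z=\lambda\sigma$ and $\mathcal M(z)=e^{z^2/2}(1-\Phi(z))$. The standard bounds on Mills' ratio give $c/(1+z)\le\mathcal M(z)\le1/2$, and $\mathcal M(z)\ge1/(6z)$ for $z\ge1$. Lemmas 2 to 5 are proved in the appendix.

**Lemma 2 (Normal approximation of a tilted tail).** *Suppose $V$ is within Kolmogorov distance $\delta$ of $N(a,s^2)$, where $s\in[\sigma/2,2\sigma]$. Then*
$$
\big|\mathbb E[e^{-\lambda V};V\ge0]-\mathcal M(z)\big|\le2\delta+C\,\frac{|a|+|s-\sigma|}{\sigma(1+z)}.
$$

Define $\alpha_\lambda=e^{-I}\mathcal M(z)$. Applying Lemmas 1 and 2 with $V=-S$ gives
$$
|\mathbb P(S\le0)-\alpha_\lambda|\le Ce^{-I}/\sigma. \tag{3}
$$
For $0\le t\le1/\lambda_0$ we have $\lambda t\le1$ and $t\le\sigma$. Lemma 1 and the Berry–Esseen theorem then give
$$
\mathbb P(-t<S\le0)\ge e^{-I}(ct-C)/\sigma. \tag{4}
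$$

### 6.3 The nonlinear remainder

Let $\mathcal F_j$ be generated by the first $j$ pairs $(X_i,W_i)$.

**Lemma 3 (Size of the remainder).** *For any $\lambda\in[0,1/4]$ and any $\sigma\ge0$, there are $\mathcal F_j$-measurable variables $R_j$, with $R_0=0$ and $R_n=R$, such that for $i\le j$,*
$$
\mathbb E_{\mathbb Q}\,e^{c|R_j|}\le C,\qquad \mathbb E_{\mathbb Q}(R_j-R_i)^4\le C\,(j-i)^2/n^2.
$$

The remainder is therefore of constant size under every tilt. It can affect coverage only when both the data and the weights land in narrow windows, so we need the same control on those events.

**Lemma 4 (Local remainder bound).** *For intervals $J,J'$ of length at most $r$, where $r\ge1$, and for all $u\ge0$,*
$$
\mathbb Q(S\in J,\ L\in J',\ |R|\ge u)\le C\,r^2\sigma^{-2}e^{-cu}.
$$

### 6.4 Reduction to a linear statistic

Let $\tilde Y_i=Y_i/(1-\lambda Y_i)$. Under $\Pi_\lambda$, the variable $D$ has mean $a=\sum_i\tilde Y_i-S$ and variance $s^2=\sum_i\tilde Y_i^2$. We measure how atypical these are by
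$$
\rho=\frac{|a|}{\lambda\sigma}+\frac{|s^2-\mathbb E_{\mathbb Q}s^2|}{\sigma},
$$
where the first term is zero if $\lambda=0$. Since $\mathbb E_{\mathbb Q}s^2=\sigma^2(1+O(\lambda))$,
$$
|a|\le z\rho,\qquad |s-\sigma|\le\rho+Cz. \tag{5}
$$

We have $\mathbb E_{\mathbb Q}\tilde Y_i=0$ and $|\tilde Y_i-h(Y_i)|\le\lambda Y_i^2$. So both $a/\lambda$ and $s^2-\mathbb E_{\mathbb Q}s^2$ are sums of bounded, independent, centered terms with total variance at most $C\sigma^2$. For $0\le w\le\sigma$ and any interval $J$ of unit length, it follows that
$$
\mathbb Q(\rho\ge w)\le Ce^{-cw^2},\qquad \mathbb Q(S\in J,\ \rho\ge w)\le C\sigma^{-1}e^{-cw^2}. \tag{6}
$$
The first bound is Bernstein's inequality. For the second, split the sample into two halves. If $\rho\ge w$, one half contributes at least $w/2$. Apply Bernstein's inequality to that half and (2) to the other.

Define $F(x)=\Pi_\lambda[e^{-\lambda D};D\ge x]$. The next lemma shows that $F$ crosses the level $\mathcal M(z)$ close to zero.

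**Lemma 5 (Location of the bootstrap quantile).** *There are universal constants $c_*\in(0,1)$ and $C_*>0$ such that, if $1+\rho\le c_*\sigma$ and $u\ge C_*(1+\rho^2)$, then*
$$
F(-u)\ge\mathcal M(z)+1/\sigma,\qquad F(u)\le\mathcal M(z)-1/\sigma.
$$

We can now show that the bootstrap misses essentially when $S$ is negative.

**Lemma 6 (Reduction to a linear statistic).** *For every $t\ge0$,*
$$
\Big|\mathbb P\big(\Pi(T\ge-t)\le\alpha_\lambda\big)-\mathbb P(S\le-t)\Big|\le Ce^{-I}/\sigma.
$$

*Proof.* Let $u=|S+t|/2$ and
$$
\Lambda=\Pi_\lambda\big[e^{\lambda|R|};\ |D|\le|R|,\ u\le|R|\big].
$$
Consider three events determined by the data:
$$
A_0=\{1+\rho>c_*\sigma\},\qquad A_1=\{u<C_*(1+\rho^2)\}\setminus A_0,\qquad A_2=\{\Lambda\ge1/\sigma\}.
$$
We first show that the two events in the statement agree outside $A_0\cup A_1\cup A_2$. There $u>0$, and by Lemma 1,
$$
e^I\,\Pi(T\ge-t)=\Pi_\lambda\big[e^{-\lambda D};\ D+R\ge-(S+t)\big].
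$$

Suppose $S+t=2u$. If $D\ge-u$ and $D+R<-2u$, then $|R|\ge\max\{u,|D|\}$. The right side is therefore at least $F(-u)-\Lambda$, which exceeds $\mathcal M(z)$ by Lemma 5.

Suppose $S+t=-2u$. If $D<u$ and $D+R\ge2u$, then again $|R|\ge\max\{u,|D|\}$. The right side is therefore at most $F(u)+\Lambda$, which is less than $\mathcal M(z)$.

By Lemma 1, it remains to show that $\mathbb E_{\mathbb Q}[e^{\lambda S};A_k]\le C/\sigma$ for each $k$. All three bounds below use that $\lambda_0$ is small.

For $A_0$, we have $\mathbb Q(A_0)\le Ce^{-c\sigma^2}$ by (6), and $\mathbb E_{\mathbb Q}e^{2\lambda S}\le e^{C\lambda^2\sigma^2}$. The Cauchy–Schwarz inequality gives a bound of $Ce^{-c\sigma^2}\le C/\sigma$.

For $A_1$, split according to $j\le|S+t|<j+1$. On each piece, $S\le j+1$ and $j/(2C_*)-1\le\rho^2\le\sigma^2$. By (6),
$$
\mathbb E_{\mathbb Q}[e^{\lambda S};A_1]\le\frac C\sigma\sum_{j\ge0}e^{\lambda(j+1)-cj}\le\frac C\sigma.
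$$

For $A_2$, Markov's inequality gives
$$
\mathbb E_{\mathbb Q}[e^{\lambda S};A_2]\le\sigma\,\mathbb E_{\mathbb Q}\big[e^{3\lambda|R|};\ |D|\le|R|,\ |S+t|\le2|R|\big].
$$
Split according to $j\le|R|<j+1$. On each piece, $S$ and $L=D+S$ lie in fixed intervals of length at most $6(j+1)$. By Lemma 4, the right side is at most
$$
\frac C\sigma\sum_{j\ge0}(j+1)^2e^{3\lambda(j+1)-cj}\le\frac C\sigma.\qquad∎
$$

### 6.5 Analysis of coverage: proofs of Theorems 1 and 2

Call a level $\alpha\le1/2$ *moderate* if $3\ell\le\lambda_0^2\sigma^2$. Because $\ell\ge\log2$, this implies $\sigma\ge1/\lambda_0$.

The map $\lambda\mapsto\alpha_\lambda$ is continuous, with $\alpha_0=1/2$. By Taylor's theorem,
$$
I=n\,\mathbb E\big[(1-\lambda Y_1)\log(1-\lambda Y_1)+\lambda Y_1\big]\ge\lambda^2\sigma^2/3.
$$
Every moderate level therefore equals $\alpha_\lambda$ for some $\lambda\le\sqrt{3\ell}/\sigma\le\lambda_0$. For this $\lambda$, condition (1) holds and
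$$
e^{-I}=\alpha/\mathcal M(z)\le C\alpha\sqrt\ell. \tag{7}
$$

*Proof of Theorem 2.* For $\kappa=0$, combine Lemma 6 at $t=0$ with (3) and (7). This gives $|\mathbb P(K\le\alpha)-\alpha|\le C\alpha\sqrt\ell/\sigma$ at every moderate level, which is the claim.

For $\kappa>0$, add $\kappa(1+\xi)$ to both $T$ and $R$. Since $\xi$ is independent of $(S,L)$ and has an exponential tail, a union bound shows that Lemma 4 still holds, with constants depending on $\kappa$. The proof of Lemma 6 uses no other property of $R$. The same argument therefore applies, with $\lambda_0$ depending on $\kappa$. ∎

*Proof of Theorem 1.* Suppose first that $\alpha$ is moderate. By Lemma 6, (3) and (4), there are universal $c_1,C_1$ such that, for $0\le t\le1/\lambda_0$,
$$
\mathbb P\big(\Pi(T\ge-t)\le\alpha\big)\le\alpha+e^{-I}(C_1-c_1t)/\sigma.
$$
Take $t_0=C_1/c_1$, and choose $\lambda_0\le1/t_0$. If $\kappa\ge t_0$, then $K\ge\Pi(T\ge-t_0)$, and so $\mathbb P(K\le\alpha)\le\alpha$.

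Now suppose $\alpha$ is not moderate, so that $\sigma^2<3\ell/\lambda_0^2$. We no longer assume (1). For $|\tau|\le1/2$,
$$
\mathbb Ee^{\tau L}=\big(\mathbb E[1/(1-\tau Y_1)]\big)^n\le e^{2\tau^2\sigma^2}.
$$
Combining this with Lemma 3 at $\lambda=0$ and the Cauchy–Schwarz inequality gives
$$
\mathbb Ee^{\tau|T|}\le Ce^{C\tau^2\sigma^2}\qquad\text{for }0\le\tau\le c. \tag{8}
$$
Integrating over $\xi$ and applying Jensen's inequality,
$$
K\ge\Pi\,e^{-|T|/\kappa}\ge e^{-\Pi|T|/\kappa}.
$$
So $K\le\alpha$ implies $\Pi|T|\ge\kappa\ell$. By (8) and the inequalities of Markov and Jensen,
$$
\mathbb P(K\le\alpha)\le C\exp\big(C\ell/\lambda_0^2-c\kappa\ell\big).
$$
Since $\ell\ge\log2$, this is at most $e^{-\ell}$ once $\kappa$ exceeds a universal constant.

Finally, increasing $\theta$ while leaving $\theta(P)$ unchanged can only increase $K$. ∎

*Proof of Corollary 1.* The probability in the first claim is
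$$
\mathbb E(1-K)^M=\int_0^1M(1-\alpha)^{M-1}\,\mathbb P(K\le\alpha)\,d\alpha.
$$
Bound $\mathbb P(K\le\alpha)$ by $\alpha$ for $\alpha\le1/2$ and by one otherwise.

For the second claim, Markov's inequality gives $U_\alpha-\theta(P)\le\tau^{-1}\big(\ell+\log\Pi e^{\tau(T+\kappa(1+\xi))}\big)$. Take expectations, apply Jensen's inequality and (8), and choose $\tau=\min\{c,\,1/(2\kappa),\,\sqrt\ell/\sigma\}$.

For the third, take $\lambda=0$. By Lemma 3, $(R+\kappa(1+\xi))/\sigma\to0$ in probability. By the Berry–Esseen theorem, the conditional law of $D/\sigma$ tends to $N(0,1)$ in probability. Hence $(U_\alpha-\theta(P)-S)/\sigma\to\Phi^{-1}(1-\alpha)$ in probability, while $S/\sigma$ is asymptotically standard normal. ∎

## 7. Closing remarks

The finite-sample validity of the Bayesian bootstrap does not depend on linearity or convexity. With exponential weights, a deviation of the data and the reweighting that reverses it have matching costs. Curvature then matters only at scale $1/n$, and one perturbation of that size covers every level.

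Our results have limits. The constant $\kappa_0$ is universal and could be extracted from the proof, but we have not computed it, and this argument would give a very large value. Theorem 2 with $\kappa=0$ concerns a method with no such constant. We also assume independent, identically distributed data and global bounds on the influence function. A practical value of $\kappa_0$ and an extension to dependent data remain open.

## Appendix A. Proofs of technical lemmas

We use the following fact (Lovász and Vempala, 2007, Lemma 5.5). A log-concave density on $\mathbb R$ with standard deviation $s$ is everywhere at most $1/s$, and is at least $1/(8s)$ at its mean. Nonzero linear combinations of independent exponentials have log-concave densities.

### A.1 Proof of Lemma 2

The function $x\mapsto e^{-\lambda x}\mathbf 1\{x\ge0\}$ has total variation at most two, so replacing $V$ by $N(a,s^2)$ costs at most $2\delta$. For $N(0,\sigma^2)$ the expectation equals $\mathcal M(z)$.

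For $s\in[\sigma/2,2\sigma]$, the derivatives of the normal density with respect to $a$ and $s$ are at most $C/\sigma^2$ pointwise and at most $C/\sigma$ in $L^1$. Their integrals against $e^{-\lambda x}\mathbf 1\{x\ge0\}$ are thus at most
$$
C\min\Big\{\frac1{\lambda\sigma^2},\frac1\sigma\Big\}\le \frac{C}{\sigma(1+z)}.
$$
Integrating along the segment from $(0,\sigma)$ to $(a,s)$ completes the proof. ∎

### A.2 Proof of Lemma 3

All expectations are under $\mathbb Q$. Given $X_i$, the weight $W_i$ is exponential with rate in $[3/4,5/4]$. We write $\|\cdot\|$ for the total variation norm of a signed measure.

*Step 1: extension to unnormalized measures.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is zero on $[0,1/4]$ and one on $[1/2,\infty)$. For a positive measure $\mu$ of mass $r$, let $G=\mu/r$ and define
$$
\Theta(\mu)=\chi(r)\big(\theta(G)-\theta(P)\big),\qquad \psi_\mu=\chi'(r)\big(\theta(G)-\theta(P)\big)+\frac{\chi(r)}r\varphi_G,
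$$
with both equal to zero if $r=0$. By the chain rule, $\psi$ is the derivative of $\Theta$ along segments. Also, $\Theta(P)=0$ and $\psi_P=\varphi_P$.

Definition 1 with $\beta=n$ gives
$$
|\theta(G)-\theta(G')|\le n\,d(G,G'),\qquad \|\varphi_G\|_\infty\le n,\qquad \|\varphi_G-\varphi_{G'}\|_\infty\le2n\,d(G,G').
$$
If either of $\mu,\mu'$ has mass above $1/4$, their normalizations differ in norm by at most $8\|\mu-\mu'\|$. Otherwise $\psi_\mu=\psi_{\mu'}=0$. Hence $\|\psi_\mu\|_\infty\le Cn$ and $\|\psi_\mu-\psi_{\mu'}\|_\infty\le Cn\|\mu-\mu'\|$, and so
$$
|\Theta(\mu')-\Theta(\mu)-(\mu'-\mu)\psi_\mu|\le Cn\min\{\|\mu'-\mu\|^2,\|\mu'-\mu\|\}. \tag{9}
$$

Define
$$
\mu_j=\frac1n\sum_{i\le j}W_i\delta_{X_i}+\Big(1-\frac jn\Big)P,\qquad g_j=\frac{\psi_{\mu_j}-\psi_P}{n}.
$$
The increments $\mu_i-\mu_{i-1}$ are independent and have norm at most $(1+W_i)/n$. By Lemma 1 they have mean zero. Note that $|g_j|\le C$.

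*Step 2: the derivative moves little.* We claim that, for each $x$ and $j$,
$$
\mathbb E\,e^{cn\,g_j(x)^2}\le C. \tag{10}
$$
Fix a positive measure $\nu$, sum (9) along $\nu+\mu_0,\dots,\nu+\mu_j$, and take expectations. The linear terms vanish, leaving $|\mathbb E\Theta(\nu+\mu_j)-\Theta(\nu+P)|\le C$.

Apply this with $\nu=0$ and with $\nu=n^{-1/2}\delta_x$. By (9), $\Theta(\mu+n^{-1/2}\delta_x)-\Theta(\mu)$ is within $C$ of $n^{-1/2}\psi_\mu(x)$ for every $\mu$. Subtracting gives $|\mathbb Eg_j(x)|\le C/\sqrt n$.

Replacing $(X_i,W_i)$ by $(X_i',W_i')$ changes $g_j(x)$ by at most $C(W_i+W_i')/n$. The increments of its Doob martingale are therefore at most $C(1+W_i)/n$ in absolute value. Their conditional moment generating functions are at most $e^{C\tau^2/n^2}$ for $|\tau|\le cn$. Chernoff's bound gives
$$
\mathbb Q\big(|g_j(x)-\mathbb Eg_j(x)|\ge u\big)\le2e^{-cn\min\{u^2,u\}}.
$$
Since $g_j$ is bounded, (10) follows.

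*Step 3: summing the increments.* Let $R_j'=\Theta(\mu_j)-\sum_{i\le j}W_iY_i$. By (9), $R_j'=\sum_{i\le j}(\Delta_i+r_i)$, where
$$
\Delta_i=W_ig_{i-1}(X_i)-Pg_{i-1},\qquad |r_i|\le\bar r_i:=C\min\{(1+W_i)^2/n,\ 1+W_i\}.
$$
The $\Delta_i$ are martingale differences with $|\Delta_i|\le C(1+W_i)$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives
$$
\mathbb E[e^{\tau\Delta_i}\mid\mathcal F_{i-1}]\le\exp(C\tau^2Pg_{i-1}^2)\qquad\text{for }|\tau|\le c.
$$
Applying the Cauchy–Schwarz inequality with the associated exponential supermartingale, for small enough $|\tau|$,
$$
\mathbb E\exp\Big(\tau\sum_{i\le j}\Delta_i\Big)\le\Big(\mathbb E\exp\Big(4C\tau^2\sum_{i\le n}Pg_{i-1}^2\Big)\Big)^{1/2}\le C.
$$
The last step uses Jensen's inequality over $i$ and $x$, followed by (10).

The $\bar r_i$ are independent, and $\mathbb Ee^{c\bar r_i}\le1+c\,\mathbb E[\bar r_ie^{c\bar r_i}]\le1+C/n$. Together these bounds give $\mathbb Ee^{c|R'_j|}\le C$.

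For fourth moments, (10) gives $\|\Delta_i\|_4\le C/\sqrt n$, while $\|r_i\|_4\le C/n$. Burkholder's inequality, $\|\sum\Delta_i\|_4^2\le C\sum\|\Delta_i\|_4^2$, then yields $\|R_j'-R_i'\|_4\le C\sqrt{(j-i)/n}$.

*Step 4: removing the cutoff.* Set $R_j=R_j'$ for $j<n$, and $R_n=R_n'+T-\Theta(\mu_n)=R$. The added term is at most $n$ in absolute value. It vanishes unless $\sum_iW_i<n/2$, an event of probability at most $e^{-cn}$. Both bounds are therefore preserved. ∎

### A.3 Proof of Lemma 4

Let $B=\{S\in J,\ L\in J'\}$. Fix $m\ge1$, condition on $\mathcal F_{n-m}$, and let $s_m^2=\sum_{i>n-m}\tilde Y_i^2$.

By (2), the event $S\in J$ has conditional probability at most $Cr/\sigma_m$. If we also condition on all the data, the event $L\in J'$ has probability at most $r/s_m$, by log-concavity. The variable $s_m^2$ has mean at least $4\sigma_m^2/5$ and variance at most $C\sigma_m^2$. Chebyshev's inequality therefore gives $\mathbb Q(s_m^2<\sigma_m^2/2)\le C/\sigma_m^2$. Hence
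$$
\mathbb Q(B\mid\mathcal F_{n-m})\le Cr^2/\sigma_m^2.
$$
Let $m_k=\lfloor n2^{-k}\rfloor$. With $\pi=Cr^2/\sigma^2$, it follows that
$$
\mathbb Q(B\mid\mathcal F_{n-m_k})\le2^k\pi\qquad\text{for all }k\ge0. \tag{11}
$$
When $m_k=0$ this holds trivially, because $2^k>n\ge\sigma^2$.

The case $k=0$ proves the lemma for $u\le26$, so suppose $u>26$. Let $Z_k=R_{n-m_k}$, which equals $R$ for large $k$. By Lemma 3, $\mathbb E_{\mathbb Q}(Z_{k+1}-Z_k)^4\le C4^{-k}$.

Fix $k_0\ge0$, and note that $\sum_{k\ge0}2^{-k/8}<13$. If $|R|\ge u$, then either $|Z_{k_0}|\ge u/2$, or $|Z_{k+1}-Z_k|\ge2^{-k/8}$ for some $k\ge k_0$. By (11), Lemma 3 and Markov's inequality,
$$
\mathbb Q(B,\ |R|\ge u)\le C\pi\,2^{k_0}e^{-cu}+C\pi\sum_{k\ge k_0}2^{k+1}4^{-k}2^{k/2}\le C\pi\big(2^{k_0}e^{-cu}+2^{-k_0/2}\big).
$$
Taking $k_0=\lceil cu/2\rceil$ completes the proof. ∎

### A.4 Proof of Lemma 5

We first choose a large universal constant $b\ge128$, and then take $c_*\le1/(2b)$. By (5), $s\in[\sigma/2,2\sigma]$. The Berry–Esseen theorem under $\Pi_\lambda$, Lemma 2 and (5) give
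$$
|F(0)-\mathcal M(z)|\le C(1+\rho)/\sigma. \tag{12}
$$
The constants $c$ and $C$ in this proof do not depend on $b$.

*A lower bound on the density.* Let $f$ be the density of $D$ under $\Pi_\lambda$. The cumulant generating function of $D-a$ is
$$
\Psi(\tau)=\sum_i\big(-\log(1-\tau\tilde Y_i)-\tau\tilde Y_i\big)\ge0.
$$
Since $|\tilde Y_i|\le4/3$, we have $s^2/4\le\Psi''(\tau)\le4s^2$ for $|\tau|\le3/8$. So if $|x-a|\le s^2/12$, there is a $\tau$ with $\Psi'(\tau)=x-a$ and $|\tau|\le4|x-a|/s^2$. The density tilted by $\tau$ is log-concave, with mean $x$ and standard deviation at most $2s$. Therefore
$$
f(x)\ge\frac{e^{\Psi(\tau)-\tau(x-a)}}{16s}\ge\frac1{32\sigma}\,e^{-16(x-a)^2/\sigma^2}\qquad\text{whenever }|x-a|\le\sigma^2/48. \tag{13}
$$

*The first inequality.* Let $x_0=b(1+\rho+\lambda\rho^2)$ and $x\in[x_0,2x_0]$. Since $2b(1+\rho)\le\sigma$, (5) gives
$$
|x+a|\le\sigma(1+2\lambda\rho)\le c_*\sigma^2.
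$$
By (13), $f(-x)\ge(c/\sigma)e^{-128\lambda^2\rho^2}$. Also, $e^{\lambda x}\ge e^{b\lambda^2\rho^2}$. Integrating over $x\in[x_0,2x_0]$,
$$
F(-2x_0)\ge F(0)+cb(1+\rho)/\sigma.
$$
By (12), this is at least $\mathcal M(z)+1/\sigma$ for large $b$.

*The second inequality.* Let $x_1=b(1+\rho)\le\sigma/2$. If $\lambda x_1\ge4$, then $z\ge8$. Using $f\le2/\sigma$ and $1/\sigma=\lambda/z\le1/(12z)$,
$$
F(x_1)\le\frac{2e^{-4}}z\le\frac1{6z}-\frac1\sigma\le\mathcal M(z)-\frac1\sigma.
$$
If $\lambda x_1<4$, then $\lambda\rho\le1$ and $|a|\le\sigma$. By (13), $e^{-\lambda x}f(x)\ge c/\sigma$ on $[0,x_1]$, so
$$
F(x_1)\le F(0)-cb(1+\rho)/\sigma.
$$
By (12), this is at most $\mathcal M(z)-1/\sigma$ for large $b$.

The function $F$ is nonincreasing, and both $2x_0$ and $x_1$ are at most $4b(1+\rho^2)$. The lemma follows with $C_*=4b$. ∎

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2002.
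- L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 2007.
- H. Cramér. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles*, 1938.
- B. Efron. Bootstrap methods: another look at the jackknife. *Annals of Statistics*, 1979.
- J. Fan, P. Hall and Q. Yao. To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *Journal of the American Statistical Association*, 2007.
- N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 2005.
- F. Götze and H. Sambale. Second order concentration via logarithmic Sobolev inequalities. *Bernoulli*, 2020.
- P. Hall. On the relative performance of bootstrap and Edgeworth approximations of a distribution function. *Journal of Multivariate Analysis*, 1990.
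- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- I. Kostrikov and O. Nachum. Statistical bootstrapping for uncertainty estimation in off-policy evaluation. Preprint, 2020.
- E. Learned-Miller and P. S. Thomas. A new confidence interval for the mean of a bounded random variable. Preprint, 2019.
- A. Y. Lo. A large sample study of the Bayesian bootstrap. *Annals of Statistics*, 1987.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
- I. Osband, B. Van Roy, D. J. Russo and Z. Wen. Deep exploration via randomized value functions. *Journal of Machine Learning Research*, 2019.
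- A. B. Owen. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 1988.
- T. Peel, S. Anthoine and L. Ralaivola. Empirical Bernstein inequalities for U-statistics. *Advances in Neural Information Processing Systems*, 2010.
- C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *Algorithmic Learning Theory*, 2020.
- D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- Q.-M. Shao and W.-X. Zhou. Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 2016.
- D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. arXiv:2209.14414, 2022.
- N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
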